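# Strong factors make mixed-type PCA harder: sharp rates in the presence of binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the principal subspace can be estimated in the mixed-type PCA model of Heinonen and Virta (2026) when the $d$ latent components have large variances, of order $\lambda$. The dimensions are fixed, the loadings are in general position, the intercepts are $O(\sqrt\lambda)$, and the model's identifiability constraint is dropped. Let $r$ be the excess, if any, of $d$ over the number of non-binary variables. With at least one continuous and at least $2r+1$ binary variables, the minimax squared error from $n$ observations is of order $\min\{1,\rho_r(\lambda)/n\}$, where $\rho_r(\lambda)$ equals $\lambda^{1/2}$, $\lambda$, $\lambda^{3/2}$ and $\lambda^2/\log\lambda$ for $r=0,1,2,3$, and $\lambda^2$ for $r\ge4$. Hence the error grows with the signal, contrary to Gaussian PCA. For Gaussian and binary data with $d\ge2$, consistent smooth functions of the first two sample moments have asymptotic variance of order at least $\lambda^2$ at almost all parameters. If the identifiability constraint is imposed, the worst-case sample size is at least exponential in $\lambda$.

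**Keywords** Factor analysis · Fisher information · Minimax rate · Mixed-type data · Probit model

## 1 Introduction

### 1.1 Problem description and past approaches

A familiar property of principal component analysis (PCA) is that strong components are easy to find. For Gaussian data of fixed dimension, with component variances of order $\lambda\ge1$ and unit noise, the minimax squared error for the principal subspace is of order $1/(\lambda n)$ (Cai et al., 2013). Heinonen and Virta (2026) extend probabilistic PCA to data containing Gaussian, exponential, Poisson and binary variables. Their method, MTPCA, estimates the covariance matrix of a latent Gaussian vector from first and second sample moments and takes its eigenvectors. They prove consistency under a constraint that ties the latent variance of each binary variable to its mean, and they leave finer asymptotics open. We ask what accuracy is possible in this model, and how close second moments come to it.

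Related models have a long history in psychometrics, where they are fitted from bivariate margins (Muthén, 1984) or by full likelihood (Moustaki and Knott, 2000). In the simulations of Forero and Maydeu-Olivares (2009), the two approaches differ little under most conditions. Wang et al. (2021) document the instability of the estimates when a binary variable has a communality near one. These comparisons give no rates.

The closest theory concerns binary regression with an *observed* Gaussian design. There, a large coefficient vector has a direction that is easy to estimate and a norm that is hard to estimate; see Hsu and Mazumdar (2024) and Kuchelmeister and van de Geer (2024). For the logistic link, Chen and Mazumdar (2026) show that a norm $R$ has minimax error $\sqrt{R^3/n}$, that is, relative squared error $R/n$. Their result allows the dimension to grow, but it does not cover hidden covariates.

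### 1.2 Our contributions

The eigenvectors of the latent covariance matrix depend on the norms of the binary loading vectors. We find the exact order of the resulting error, in both $n$ and $\lambda$, under the conditions of Theorem 1. It is governed by the number $r$ of latent directions that the non-binary variables leave unresolved.

For $r=0$ the rate is $\sqrt\lambda/n$, in agreement with the regression rate at $R=\sqrt\lambda$. The remaining regimes are, to our knowledge, new. Each unresolved direction costs a further factor $\sqrt\lambda$, until the rate saturates at $\lambda^2/n$, with a logarithmic correction at $r=3$. The lower bound holds in every neighbourhood of the parameter space, and even if the latent values of all non-binary variables are revealed.

We also give two lower bounds aimed at the ingredients of MTPCA. For Gaussian and binary data with $d\ge2$, second moments lose an unbounded factor whenever $r\le3$. Under the identifiability constraint, no estimator has a rate polynomial in $\lambda$.

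### 1.3 Manuscript structure

Section 2.1 gives the model and Section 2.2 the minimax rate. Sections 2.3 and 2.4 describe the lower and upper bounds, and Section 2.5 treats MTPCA. Examples are in Section 3, limitations in Section 4, and all proofs in Appendix A.

## 2 The limits of mixed-type PCA

### 2.1 Model

Let $G\sim N_d(0,I_d)$ and
$$W=\sqrt\lambda\,(\nu+VG),$$
where $\nu\in\mathbb R^p$ and $V\in\mathbb R^{p\times d}$ has rows $v_j^\top$. Given $G$, the observed variables $X_1,\dots,X_p$ are independent. They are ordered by type, with $p_1,p_2,p_3,p_4$ variables following
$$N(W_j,\tau^2),\qquad \mathrm{Exp}(e^{W_j}),\qquad \mathrm{Poi}(e^{W_j}),\qquad \mathrm{Ber}(\Phi(W_j)),$$
respectively. The exponential distribution is parametrized by its rate, and $\tau>0$ is known. This is the model of Heinonen and Virta (2026), with $\mu=\sqrt\lambda\,\nu$ and $\Sigma=\lambda VV^\top=U\Lambda U^\top$. The target is the projection $P_V=UU^\top$ onto the principal subspace.

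We call the first two types *continuous*. Let $B$ index the binary variables and $A$ the others, and put
$$r=\max\{d-|A|,\,0\}.$$

The matrix $V$ is in *general position* if any $d$ of its rows are linearly independent. Throughout, $\Theta$ is a compact set of pairs $\theta=(\nu,V)$ that has non-empty interior and on which $V$ is in general position. It may be a very small ball. For $n$ independent observations, define
$$R_n(\lambda)=\inf_{\hat P}\ \sup_{\theta\in\Theta}\ \mathrm E_\theta\|\hat P-P_V\|_F^2 .$$
Estimators may depend on $\lambda$ and $\Theta$. Unless stated otherwise, the constants $c,C,\lambda_0$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p_1,\dots,p_4,d,\tau$ and $\Theta$.

We assume $p_4\ge2r+1$, a mixed-type form of the condition of Anderson and Rubin (1956). The latent variances of the binary variables are then determined by the low rank of $\Sigma$, so no constraint on them is needed.

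### 2.2 The minimax rate

Define $\rho_r(\lambda)$ by the following table.

| $r$ | $0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|
| $\rho_r(\lambda)$ | $\lambda^{1/2}$ | $\lambda$ | $\lambda^{3/2}$ | $\lambda^2/\log\lambda$ | $\lambda^2$ |

**Theorem 1.** *Let $p_4\ge 2r+1$, and assume one of the following.*

*(i) There is a continuous variable. In this case put $\rho=\rho_r(\lambda)$.*

*(ii) All variables are binary and $d\ge2$. In this case put $\rho=\lambda^2$.*

*Then, for all $\lambda\ge\lambda_0$ and all $n\ge1$,*
$$R_n(\lambda)\asymp\min\{1,\rho/n\}.$$
*The same holds for estimating $\Sigma$ under the loss $\|\hat\Sigma-\Sigma\|_F^2/\lambda^2$.*

In particular, along any sequence with $\lambda\ge\lambda_0$, uniformly consistent estimation is possible if and only if $n/\rho\to\infty$.

### 2.3 Information on the scale of a binary variable

Fix $j\in B$, and let $\theta_t$ be obtained from $\theta$ by dividing $\nu_j$ and $v_j$ by $\sqrt{1+t}$. This moves the principal subspace at a speed that does not depend on $\lambda$. For the data, it is the same as raising the probit noise variance of $X_j$ from $1$ to $1+t$. Let $I(\theta)$ be the Fisher information on $t$, at $t=0$, in the enlarged observation $(W_A,X_B)$.

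**Theorem 2.** *Let $p_4\ge r+1$ and $\lambda\ge4$. If $A\ne\emptyset$, then $I(\theta)\lesssim1/\rho_r(\lambda)$ uniformly on $\Theta$. If $A=\emptyset$, then $I(\theta)\lesssim\lambda^{-2}$ uniformly on any compact subset of $\Theta$ on which no $d+1$ of the hyperplanes $\{z:\nu_i+v_i^\top z=0\}$ have a common point. In the latter case the constant depends on the subset.*

The following heuristic explains the exponents. Given $W_A$, the factor $G$ can still move in $r$ directions, and such a move can imitate the noise in any $r$ binary variables. Noise is therefore visible only when $r+1$ binary variables are near their thresholds at once. If their latent values lie at distance $u$ from the thresholds, the score is of order $(1+u)^{-2}$. The information should thus be
$$\lambda^{-(r+1)/2}\int_0^{\sqrt\lambda}\frac{u^r}{(1+u)^4}\,du\asymp\frac1{\rho_r(\lambda)} .$$

The proof makes this rigorous by Gaussian integration by parts along a vector field that preserves $W_A$ and matches the noise perturbation on every threshold. Representing a score in this way is a standard use of Malliavin calculus; see, for example, Gobet (2001). The construction of the field is specific to the present problem.

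### 2.4 Estimation of the loadings

**Theorem 3.** *Under the assumptions of Theorem 1 and for $\lambda\ge\lambda_0$, there is an estimator $\hat V$ with values in a fixed compact set of matrices in general position such that*
$$\sup_{\theta\in\Theta}\mathrm E_\theta\min_{O^\top O=I_d}\|\hat V-VO\|_F^2\lesssim\min\{1,\rho/n\}.$$
*Moreover, the correlation matrix of $W$ can be estimated with mean squared error $O(1/n)$, uniformly in $\lambda\ge\lambda_0$.*

The second statement locates the difficulty: it lies entirely in the scales of the binary variables.

The estimator starts from bivariate threshold frequencies, which give the standardized loadings with squared error $O(1/n)$ and the scales with squared error $O(\lambda^2/n)$. For $r\ge4$, and in case (ii), this is already optimal. For $r=1,2,3$, a second step counts sign patterns of $r+1$ binary variables that the other variables make nearly impossible. For $r=0$, the second step uses the observations misclassified by an estimated threshold.

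### 2.5 Limits of the moment approach

MTPCA is a function of the vector $M_n$ of sample means of all $X_i$ and $X_iX_k$. The next result covers every smooth, consistent modification that keeps this input. Write $M(\theta)=\mathrm E_\theta M_n$.

**Theorem 4.** *Let $p_2=p_3=0$, $p_4\ge1$ and $p>d\ge2$. For almost every $\theta$ there are $c,\lambda_0>0$, depending on $\theta$, such that the following holds for $\lambda\ge\lambda_0$. Suppose that $F$ is differentiable at $M(\theta)$ and that $F(M(\tilde\theta))=P_{\tilde V}$ for all $\tilde\theta=(\tilde\nu,\tilde V)$ near $\theta$. Then the covariance matrix of the limiting distribution of $\sqrt n\{F(M_n)-P_V\}$ has trace at least $c\lambda^2$.*

When Theorem 1(i) also applies, such estimators lose at least a factor of order $\lambda^{3/2}$, $\lambda$, $\lambda^{1/2}$ and $\log\lambda$ for $r=0,1,2,3$, respectively.

Heinonen and Virta (2026) identify the binary variables by imposing, with $\sigma_j^2=\Sigma_{jj}$,
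$$|\mu_j|=\sigma_j\sqrt{1+\sigma_j^2},\qquad j\in B. \tag{1}$$
This forces intercepts of order $\lambda$, so it defines a different regime from that of Theorem 1.

**Theorem 5.** *Let $(\mu,U,\Lambda)$ satisfy (1), let $j\in B$, and put $P=UU^\top$. Changing the sign of the $j$th row of $U$ gives a second parameter satisfying (1). At one of these two parameters, every estimator of the projection has mean squared Frobenius error at least*
$$2P_{jj}(1-P_{jj})\bigl(1-ne^{-\sigma_j^2/2}\bigr).$$

If $P_{jj}$ stays away from $0$ and $1$ and $\sigma_j^2\asymp\lambda$, a small error therefore requires $n\ge e^{c\lambda}$.

## 3 Examples

We apply Theorem 1 to the two designs of Heinonen and Virta (2026). The statements concern their combinations of variable types, with loadings in general position, and not their particular sparse loadings.

Their simulation design has $d=2$, five Gaussian variables, and one variable of each other type. Here $r=0$, and the minimax error is of order $\min\{1,\sqrt\lambda/n\}$. The Gaussian block alone would give its own principal subspace with squared error of order $1/(\lambda n)$. Once the binary variable is included, no method estimates the enlarged subspace consistently unless $n/\sqrt\lambda\to\infty$.

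Their Zoo analysis has $d=3$ and fifteen binary variables. In this design $n$ must be large compared with $\lambda^2$, and any fixed number of further binary variables leaves the exponent unchanged. Adding one, two or three continuous variables lowers the requirement to $\lambda^{3/2}$, $\lambda$ and $\lambda^{1/2}$. After the first continuous variable, count variables bring the same gains.

## 4 Discussion

We obtained matching bounds for mixed-type PCA with binary variables and strong components. They suggest a practical distinction: the latent correlation matrix remains estimable at the usual rate, whereas the eigenvectors of the latent covariance matrix do not.

Several cases remain open. For data consisting of counts and binary variables, with no continuous variable, Theorem 2 gives a lower bound that we have not matched. Loadings outside general position, which include many sparse patterns, and growing dimensions are not covered. Finally, our estimator is built to attain the rate, and we make no claims about its constants or its computational cost.

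## A Auxiliary results and proofs

Put $s=\sqrt\lambda$. All four types can be written in terms of $Y=W+e$, where the coordinates of $e$ are independent of each other and of $G$.

- For type 1, $Y_j=X_j$ and $e_j\sim N(0,\tau^2)$.
- For type 2, $Y_j=-\log X_j$ and $e_j$ is standard Gumbel.
- For type 3, regard $X_j$ as the number of points in $[0,1]$ of a Poisson process of rate $e^{W_j}$. Let $e^{-Y_j}$ be its first point, so that $e_j$ is standard Gumbel. We can generate $\max\{Y_j,0\}$ from $X_j$ as minus the logarithm of the minimum of $X_j$ independent uniform variables, the empty minimum being $1$.
- For type 4, $X_j=1\{Y_j>0\}$ and $e_j\sim N(0,1)$.

We may thus treat $\max\{Y_j,0\}$ as observed for counts. The losses in Theorem 1 are convex, so this randomization can be averaged out.

### A.1 The information bound

**Lemma 1.** *Let $p_4\ge r+1$ and $j\in B$. Put $\xi=(G,e_B)$ and*
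$$T=\Bigl\{\sum_{S\subset B,\ |S|=r+1}(1+\|Y_S\|^2)^{-2}\Bigr\}^{-1/4}.$$
*There is a random variable $w$ with $\mathrm E(e_j^2-1\mid W_A,X_B)=\mathrm E(w\mid W_A,X_B)$ and*
$$|w|\lesssim(1+\|\xi\|)^2(s^{-1}+T^{-1})^2 .$$

*Proof.* Regard $T$ as a function of $Y_B$. It is bounded below by a positive constant, and $T^2\le1+\|Y_S\|^2$ for each $S$ in the sum. A derivative of order $k$ of the summand indexed by $S$ is bounded by a constant times that summand times $(1+\|Y_S\|^2)^{-k/2}\le T^{-k}$. Hence the derivatives of $T$ of order $k\le2$ are $O(T^{1-k})$.

Let $c_1=1/(2\sqrt{r+1})$. Take a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-c_1/2,c_1/2]$ and vanishes outside $[-c_1,c_1]$. For every $S\subset B$, set
$$\chi_S=\prod_{i\in S}\chi(Y_i/T)\prod_{i\in B\setminus S}\{1-\chi(Y_i/T)\}.$$
These functions sum to one, and their derivatives in $Y_B$ of order $k\le2$ are $O(T^{-k})$. If $|S|>r$, then on the support of $\chi_S$ we have $T^2\le1+(r+1)c_1^2T^2$, and so $T\le2$.

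Next define constant vectors $\beta_S$ in the space of $\xi$. If $|S|>r$, let $\beta_S$ be the unit vector in the direction of $e_j$. If $|S|\le r$, let $\beta_S=(\gamma_S/s,0)$, where
$$v_i^\top\gamma_S=0\quad(i\in A),\qquad v_i^\top\gamma_S=\delta_{ij}\quad(i\in S).$$
For $S=\emptyset$ take $\gamma_S=0$. For the other sets $|A|+|S|\le d$, so general position gives a solution with $\|\gamma_S\|\lesssim1$. The vectors $\beta_S$ have four properties:

- The derivative of $W_A$ along $\beta_S$ is zero.
- The derivative of $Y_i$ along $\beta_S$ is $\delta_{ij}$ for $i\in S$.
- The derivative of $Y_B$ along $\beta_S$ is bounded.
- On the support of $\chi_S$, $\|\beta_S\|\lesssim\varepsilon:=s^{-1}+T^{-1}$.

Put $\beta=\sum_S\chi_S\beta_S$ and $D=\beta^\top\nabla_\xi$. Let $c_0=c_1\inf T/2$. If $|Y_i|\le c_0$, only sets containing $i$ contribute to $\beta$, so that $DY_i=\delta_{ij}$.

Consider $F=F_0(W_A)\prod_{i\in B}\phi_i(Y_i)$, where all factors are smooth and bounded, with bounded derivatives, and each $\phi_i'$ is supported in $[-c_0,c_0]$. Then $DF=\partial F/\partial e_j$. This derivative has the same product form, and so $D^2F=\partial^2F/\partial e_j^2$.

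Under the Gaussian law, the adjoint of $D$ maps $f$ to $uf-Df$, where $u=\beta^\top\xi-\operatorname{div}\beta$. Integrating by parts twice on each side gives
$$\mathrm E\{(e_j^2-1)F\}=\mathrm E\,\frac{\partial^2F}{\partial e_j^2}=\mathrm E\,D^2F=\mathrm E(wF),\qquad w=u^2-Du .$$
Let the $\phi_i$ tend to indicators of half-lines. Dominated convergence then gives the identity of the conditional expectations.

Finally, $\operatorname{div}\beta=\sum_S\partial_{\beta_S}\chi_S=O(T^{-1})$ and $D\operatorname{div}\beta=O(T^{-2})$. Thus $|u|\lesssim\varepsilon(1+\|\xi\|)$, and
$$Du=\sum_S(D\chi_S)\,\beta_S^\top\xi+\|\beta\|^2-D\operatorname{div}\beta=O\{\varepsilon^2(1+\|\xi\|)\}.\qquad\square$$

*Proof of Theorem 2.* The score of $(W_A,X_B)$ at $t=0$ is $\frac12\mathrm E(e_j^2-1\mid W_A,X_B)$, so $I(\theta)\le\mathrm Ew^2/4$. The standard Gaussian density multiplied by $(1+\|\xi\|)^4$ is at most a constant times the $N(0,2I)$ density. Lemma 1 therefore gives
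$$I(\theta)\lesssim s^{-4}+\sum_{|S|=r+1}\mathrm E(1+\|\tilde Y_S\|^2)^{-2},\qquad \tilde Y=s\nu+\sqrt2\,(sVG+e).$$

If $A\ne\emptyset$, then $r+1\le d$. By general position, the density of $\tilde Y_S$ is $O(s^{-(r+1)})$. Splitting the expectation at $\|\tilde Y_S\|=s$ gives
$$I(\theta)\lesssim s^{-4}+s^{-(r+1)}\int_0^s\frac{u^r\,du}{(1+u^2)^2}\asymp\frac1{\rho_r(\lambda)} .$$

If $A=\emptyset$, then $|S|=d+1$. Take a unit vector $a$ with $a^\top V_S=0$. The hyperplanes indexed by $S$ have no common point, so $|a^\top\nu_S|\ge c$ on the compact subset. Hence $\|\tilde Y_S\|\ge cs-\sqrt2\,|a^\top e_S|$, and the expectation is $O(s^{-4})$. $\square$

### A.2 The estimator

Here the assumptions of Theorem 1 hold and $s$ is sufficiently large.

For $j\in B$, multiply $Y_j$ by $\sqrt{\psi_j}$, where $\psi_j=(\|v_j\|^2+s^{-2})^{-1}$. This does not change the data. The model becomes
$$Y=s(m+LG)+e,\qquad e_j\sim N(0,\psi_j)\quad(j\in B). \tag{2}$$
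The rows of $L$ are $l_j=\sqrt{\psi_j}\,v_j$ for $j\in B$ and $l_j=v_j$ for $j\in A$. Rotate $G$ so that the first $d$ rows of $L$ form a lower triangular matrix with positive diagonal.

The parameter $\eta=(m,L)$ lies in a compact set $\mathcal K$ on which $L$ is in general position. The vector $\psi$ lies in a compact box $\mathcal B\subset(0,\infty)^{B}$. Both sets can be chosen independently of $s\ge1$. We also use (2) to define the law of the data when $\eta$ and $\psi$ vary freely.

Fix $A_0\subset A$ with $|A_0|=d-r$. In case (i), variable $1$ is continuous; we take $1\in A_0$ and put $A_1=A_0\setminus\{1\}$. Integrals over an empty set of coordinates are read as evaluations.

Call a map $H$ *stable* on a set if $\|H(x)-H(\tilde x)\|\ge c\|x-\tilde x\|$ there. On a convex set, stability is preserved when we add a map whose derivative is $O(1/s)$.

**Lemma 2.** *There is an estimator $(\hat\eta,\hat\psi)\in\mathcal K\times\mathcal B$ with $\mathrm E\|\hat\eta-\eta\|^2\lesssim1/n$ and $\mathrm E\|\hat\psi-\psi\|^2\lesssim s^4/n$.*

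*Proof.* Let $\Gamma=LL^\top+s^{-2}\Psi$, where $\Psi$ is diagonal with entries $\psi_j$ on $B$ and zero on $A$. Then $\Gamma_{jj}=1$ for $j\in B$. The vector $Y/s$ is the sum of an $N(m,\Gamma)$ vector and the independent noise $e_A/s$.

Suppose first that $d\ge2$. Use the observable statistics
$$1\{Y_j>0\}\ \ (j\le p),\qquad 1\{Y_j>s\}\ \ (j\in A),\qquad 1\{Y_i>0,\,Y_j>0\}\ \ (i<j).$$
Write $H_s(m,\Gamma)$ for their mean, and $H_\infty(m,\Gamma)$ for their mean when $e_A$ is deleted.

The pair $(m,\Gamma)$ lies in a compact convex set on which $\Gamma_{jj}=1$ for $j\in B$ and all $2\times2$ principal submatrices of $\Gamma$ are uniformly positive definite. The map $H_\infty$ is stable on this set. Indeed, applying $\Phi^{-1}$ to the univariate probabilities recovers $m$ and the diagonal of $\Gamma$. The derivative of a bivariate probability in the correlation is the bivariate normal density (Plackett, 1954), which is bounded below.

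Since $H_s(m,\Gamma)=\mathrm EH_\infty(m+e_A/s,\Gamma)$, the derivative of $H_s-H_\infty$ is $O(1/s)$. Thus $H_s$ is stable too. Minimize over $\Theta$ the distance between $H_s$ and the sample mean of the statistics. The resulting estimator of $(m,\Gamma)$ has mean squared error $O(1/n)$.

For $j\in B$, choose disjoint sets $B_1,B_2\subset B\setminus\{j\}$ of size $r$, and put $Q_k=A_0\cup B_k$. Then $\Gamma_{Q_1Q_2}=L_{Q_1}L_{Q_2}^\top$ has a bounded inverse, and
$$1-s^{-2}\psi_j=\|l_j\|^2=\Gamma_{jQ_2}\Gamma_{Q_1Q_2}^{-1}\Gamma_{Q_1j}.$$
Therefore $s^{-2}\psi$ and $LL^\top$ are Lipschitz functions of $\Gamma$. By the triangular normalization, so is $L$. This proves the claim for $d\ge2$.

If $d=1$, replace the bivariate indicators by $(Y_1/s)1\{Y_j>0\}$ for $j\ne1$. The corresponding component of $H_\infty$ is
$$m_1\Phi(m_j/\sqrt{\Gamma_{jj}})+\Gamma_{1j}\,\varphi(m_j/\sqrt{\Gamma_{jj}})/\sqrt{\Gamma_{jj}},$$
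where $\varphi$ is the standard normal density. The same argument estimates $m$ and the diagonal and first column of $\Gamma$. This suffices, because $L=\Gamma_{\cdot1}/\sqrt{\Gamma_{11}}$. $\square$

For the rest of this subsection we are in case (i). For $S\subset B$ with $|S|=r+1$, let $a^S(L)\in\mathbb R^p$ be the unique vector $a$ supported on $A_0\cup S$ with $a^\top L=0$ and $a_1=1$. Its entries on $A_0\cup S$ are bounded away from zero and infinity in absolute value. Put $y=Y_{A_1}/s$, and let $\mathcal W$ be the observable event $\{y\in(0,1)^{A_1}\}$. On $\mathcal W$, all of $Y_{A_0}$ is observed.

**Lemma 3.** *Let $r\ge1$. Uniformly on $\mathcal K$, for all $z\in\mathbb R^B$,*
$$\sum_{|S|=r+1}\Bigl|\sum_{j\in S}(a^S_j)^2z_j\Bigr|\gtrsim\|z\|.$$

*Proof.* By compactness it suffices to show that $z=0$ when all the inner sums vanish. Consider the quadratic form $Q(a)=\sum_{j\in B}z_ja_j^2$ on $\mathcal N=\{a:a^\top L=0\}$.

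For any $r+2$ binary variables, the vectors of $\mathcal N$ supported on these variables and $A$ form a plane. It contains $r+2\ge3$ pairwise non-proportional vectors $a^S$. The form $Q$ vanishes on each of them, and hence on the plane.

Fix $S_0\subset B$ of size $r$. The vectors $a^{S_0\cup\{j\}}$, $j\in B\setminus S_0$, are a basis of $\mathcal N$, and any two of them lie in such a plane. Thus the bilinear form of $Q$ vanishes on $\mathcal N$.

Since $p_4\ge2r+1$, each $j\in B$ satisfies $S_1\cap S_2=\{j\}$ for two sets of size $r+1$. Then $z_ja_j^{S_1}a_j^{S_2}=0$, and so $z_j=0$. $\square$

In the next two lemmas we assume $n\ge\rho_r(\lambda)$ and split the sample into three parts of size $\asymp n$. The first part gives $\hat\eta=(\hat m,\hat L)$ by Lemma 2.

**Lemma 4.** *If $r\in\{1,2,3\}$, there is an estimator $\hat\psi\in\mathcal B$ with $\mathrm E\|\hat\psi-\psi\|^2\lesssim\rho_r(\lambda)/n$.*

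*Proof.* The event $s\|\hat\eta-\eta\|>1$ has probability $O(s^2/n)$, and $s^2\lesssim\rho_r(\lambda)$. We therefore condition on $\hat\eta$ and assume $s\|\hat\eta-\eta\|\le1$.

*The statistics.* Take a smooth non-zero function $g_0\ge0$ supported in $[1,2]$, and put
$$g(\delta)=\sum_{k=0}^{J-1}4^{-k}g_0(2^{-k}\delta),\qquad M=2^J .$$
Here $J=1$ for $r\le2$, and $J=\lceil\log_2\sqrt s\,\rceil$ for $r=3$. Then $g$ is supported in $[1,M]$, $M\lesssim\sqrt s$, and $|g^{(k)}(\delta)|\lesssim\delta^{-2-k}$ for $k\le2$.

For each $S$, write $a=a^S(\hat L)$ and define
$$f_S=1_{\mathcal W}\ g\Bigl(s\,a^\top\hat m-\sum_{i\in A}a_iY_i\Bigr)\prod_{j\in S}1\{a_jY_j>0\}.$$
Let $h_S(\eta,\psi)$ be its mean under (2), and let $\bar f_S$ be its average over the second part of the sample.

*An integral formula.* The vector $x=(m+LG)_{A_1\cup S}\in\mathbb R^d$ has a non-degenerate Gaussian density $q_\eta$. We can write $a^\top(m+LG-\hat m)=\ell_\eta(x)$, where $\ell_\eta$ is affine, its coefficients are smooth in $\eta$, and $\ell_{\hat\eta}=0$.

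Given $e$, change variables from $x$ to $y$ and $u_j=a_jY_j$, $j\in S$. This yields
$$h_S(\eta,\psi)=\frac{s^{-(r+1)}}{\prod_{j\in S}|a_j|}\ \mathrm E\int_{(0,1)^{A_1}}\int_{\mathbb R_+^S}g(\delta)\,q_\eta(x)\,du\,dy, \tag{3}$$
where
$$x=\bigl(y,(u_j/(sa_j))_{j\in S}\bigr)-e_{A_1\cup S}/s,\qquad \delta=\|u\|_1-a^\top e-s\ell_\eta(x).$$

The coefficients of $s\ell_\eta$ are bounded. Hence $\partial\delta/\partial u_j=1+O(1/s)$, and $\|u\|_1\lesssim\delta(1+\|e\|)$ when $\delta\ge1$. Replacing one coordinate of $u$ by $\delta$, we obtain for every $F\ge0$ supported in $[1,M]$
$$\mathrm E\iint(1+\|e\|)F(\delta)\,du\,dy\lesssim\int_1^MF(\delta)\,\delta^r\,d\delta. \tag{4}$$

*Variance and nuisance parameters.* Applying (3) and (4) with $g^2$ in place of $g$ gives
$$\mathrm Ef_S^2\lesssim s^{-(r+1)}J. \tag{5}$$
Next, $\nabla_\eta q_\eta(x)$ and $(1+\|x\|)q_\eta(x)$ are bounded, while $\|\nabla_\eta\delta\|\lesssim s(1+\|x\|)$. On the segment from $\hat\eta$ to $\eta$ we therefore have
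$$\|\nabla_\eta h_S\|\lesssim s^{-(r+1)}\int_1^M(s\delta^{r-3}+\delta^{r-2})\,d\delta\lesssim s^{-(r+1)}sM. \tag{6}$$

*Dependence on $\psi$.* Set $\eta=\hat\eta$ in (3), so that $\delta=\|u\|_1-a^\top e$. For $j\in S$, differentiation in the Gaussian variance $\psi_j$ amounts to applying $\frac12\partial^2/\partial e_j^2$ to the integrand. Moreover,
$$\frac{\partial^2}{\partial e_j^2}\{g(\delta)q_{\hat\eta}(x)\}=a_j^2g''(\delta)\,q_{\hat\eta}(y,0)+O\Bigl(\frac{\delta(1+\|e\|)|g''(\delta)|}{s}+\frac{|g'(\delta)|}s+\frac{g(\delta)}{s^2}\Bigr).$$
By (4), the remainder integrates to $O(M/s)=O(s^{-1/2})$. Thus
$$\frac{\partial h_S}{\partial\psi_j}(\hat\eta,\psi)=s^{-(r+1)}\{\kappa_S(\psi)\,a_j^2+O(s^{-1/2})\},$$
where $\kappa_S(\psi)$ does not depend on $j$ and equals a positive factor of order one times
$$\mathrm E\int_0^\infty g''(t-a^\top e)\frac{t^r}{r!}\,dt .$$

After integration by parts, this integral is, for $r=1,2,3$ respectively,
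$$g(-a^\top e),\qquad\int_0^\infty g(t-a^\top e)\,dt,\qquad\int_0^\infty g(t-a^\top e)\,t\,dt .$$
All three are non-negative. The variable $a^\top e$ has bounded second moment and contains an independent Gaussian summand with variance of order one. Its density is therefore uniformly bounded below on $[-2,2]$. Since $\int g(\delta)\delta\,d\delta\asymp J$, we get $\kappa_S(\psi)\gtrsim J$ in each case.

Integrate along a segment in $\mathcal B$ and apply Lemma 3. For large $s$,
$$\sum_S|h_S(\hat\eta,\tilde\psi)-h_S(\hat\eta,\psi)|\gtrsim s^{-(r+1)}J\,\|\tilde\psi-\psi\|. \tag{7}$$

*Conclusion.* Let $\hat\psi$ minimize $\sum_S|\bar f_S-h_S(\hat\eta,\cdot)|$ over $\mathcal B$. By (6), (7) and the triangle inequality,
$$\|\hat\psi-\psi\|\lesssim\frac{s^{r+1}}J\sum_S|\bar f_S-h_S(\eta,\psi)|+\frac{sM}J\|\hat\eta-\eta\|.$$
By (5) and Lemma 2, and including the excluded event,
$$\mathrm E\|\hat\psi-\psi\|^2\lesssim\frac1n\Bigl(\frac{s^{r+1}}J+\frac{s^2M^2}{J^2}+s^2\Bigr)\lesssim\frac{\rho_r(\lambda)}n.\qquad\square$$

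The next proof first locates the threshold and then estimates the scale, as Chen and Mazumdar (2026) do for observed designs. Integrating a binary response over a continuous regressor to recover latent moments is the idea of Lewbel (2000).

**Lemma 5.** *If $r=0$, there is an estimator $\hat\psi\in\mathcal B$ with $\mathrm E\|\hat\psi-\psi\|^2\lesssim s/n$.*

*Proof.* Fix $j\in B$ and now let $a=a^{\{j\}}(L)$ be the true null vector. Outside an event of probability $O(1/n)$, the distance $\|\hat\eta-\eta\|$ is below a small constant, and then $\hat\eta$ gives the correct sign of $a_j$. We may thus treat $X^*=1\{a_jY_j<0\}$ as observed.

Put $z=(1,y)\in\mathbb R^d$ and $b=(a^\top m,-a_{A_1})$. Since $a^\top Y=s\,a^\top m+a^\top e$,
$$X^*=1\{Y_1-s\,b^\top z>a^\top e\},\qquad a^\top e=\sum_{i\in A_0}a_ie_i+\sqrt\omega\,N,$$
where $N\sim N(0,1)$ and $\omega=a_j^2\psi_j$.

*Locating the threshold.* Fix a ball containing the unit neighbourhood of all possible values of $b$. For $\tilde b$ in this ball, let
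$$\pi(\tilde b)=\mathrm P\bigl(\mathcal W,\ X^*\ne1\{Y_1>s\,\tilde b^\top z\}\bigr).$$
The density of $Y_{A_0}/s$ is bounded above given $e$, and its unconditional density is bounded below on bounded sets. Hence $\pi(b)\lesssim1/s$. Also, the classifiers given by $b$ and $\tilde b$ disagree on $\mathcal W$ with probability $\asymp\|\tilde b-b\|$. Therefore
$$c\|\tilde b-b\|-C/s\le\pi(\tilde b)\le C\|\tilde b-b\|+C/s .$$

Let $\hat b$ minimize the empirical version of $\pi$, on the second part of the sample, over the points of $s^{-1}\mathbb Z^d$ in the ball. Let $b^*$ be a lattice point nearest to $b$. For a large constant $K$, the inequality $s\|\tilde b-b\|>K$ implies $\pi(\tilde b)\ge4\pi(b^*)$ and $\pi(\tilde b)\gtrsim\|\tilde b-b\|$.

Compare both empirical frequencies with $\pi(\tilde b)/2$. Chernoff's bounds show that $\tilde b$ is selected with probability at most $2\exp(-cn\|\tilde b-b\|)$. Summing over the lattice and using $n\ge s$, we get
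$$\mathrm P(s\|\hat b-b\|>K)\lesssim e^{-cn/s}\lesssim s/n .$$
We now condition on $\hat\eta$ and $\hat b$, and assume that $\alpha=s(b-\hat b)$ satisfies $\|\alpha\|\le K$.

*Estimating the scale.* Put $\Delta=Y_1-s\,\hat b^\top z$ and $\zeta=\alpha^\top z+a^\top e$, so that $X^*=1\{\Delta>\zeta\}$. Use the vector statistic
$$f=1_{\mathcal W}\,(1\{\Delta>0\}-X^*)\,(z,\Delta).$$
Let $q_\eta$ now be the density of $(m+LG)_{A_0}$. Conditioning on $e$ gives $\mathrm E\|f\|^2\lesssim1/s$, and
$$s\,\mathrm Ef=h(\eta,\alpha,\omega):=\mathrm E\int_{(0,1)^{A_1}}\int_0^{\zeta}(z,t)\,q_\eta\bigl((\hat b^\top z+t/s,\ y)-e_{A_0}/s\bigr)\,dt\,dy .$$

Regard $\eta$, $\alpha$ and $\omega$ as free variables, with $\|\alpha\|\le K$ and $\omega$ in a fixed compact interval of $(0,\infty)$ containing all its possible values. The derivative of $h$ in $\eta$, which enters through $q_\eta$ and $a_{A_0}$, is bounded.

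Replace the density in the integral by $q_0(y)=q_\eta(\hat b^\top z,y)$. This changes the derivative of $h$ in $(\alpha,\omega)$ by $O(1/s)$, and produces
$$h_\infty=\int q_0(y)\Bigl((\alpha^\top z+k_1)z,\ \tfrac12\{(\alpha^\top z+k_1)^2+k_2+\omega\}\Bigr)dy,$$
where $k_1$ and $k_2$ are the mean and variance of $\sum_{i\in A_0}a_ie_i$.

The matrix $\int q_0(y)zz^\top dy$ is uniformly positive definite. So the first block of $h_\infty$ determines $\alpha$, and the last coordinate then determines $\omega$, both in a Lipschitz manner. Thus $h_\infty$ is stable in $(\alpha,\omega)$, and so is $h$ for large $s$.

Let $(\hat\alpha,\hat\omega)$ minimize $\|s\bar f-h(\hat\eta,\cdot,\cdot)\|$, where $\bar f$ is the average over the third part of the sample. Then
$$|\hat\omega-\omega|\lesssim s\|\bar f-\mathrm Ef\|+\|\hat\eta-\eta\|,$$
and the right-hand side has mean square $O(s/n)$. Finally, set $\hat\psi_j=\hat\omega/\{a_j^{\{j\}}(\hat L)\}^2$ and project onto $\mathcal B$. The excluded events contribute $O(s/n)$. $\square$

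*Proof of Theorem 3.* If $n<\rho$, a constant estimator suffices. Otherwise, take $\hat\eta$ from Lemma 2. Take $\hat\psi$ from Lemma 5 or Lemma 4 in case (i) with $r\le3$, and from Lemma 2 in the remaining cases. Put $\hat v_j=\hat l_j/\hat\psi_j^{1/2}$ for $j\in B$, and $\hat v_j=\hat l_j$ for $j\in A$. This map is Lipschitz on $\mathcal K\times\mathcal B$, which gives the first claim. The correlations of $W$ are $l_i^\top l_k/(\|l_i\|\|l_k\|)$, so the second claim follows from Lemma 2. $\square$

### A.3 Proofs of Theorems 1, 4 and 5

We use Le Cam's two-point inequality. If two parameters have targets at Euclidean distance $\delta$, and their samples have total variation distance $\mathrm{TV}$, then every estimator has mean squared error at least $\delta^2(1-\mathrm{TV})/4$ at one of them.

*Proof of Theorem 1.* The maps $V\mapsto P_V$ and $V\mapsto VV^\top$ are invariant under rotations, and Lipschitz on compact sets of full-rank matrices. The upper bounds therefore follow from Theorem 3.

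For the lower bounds, choose an interior point $\theta$ of $\Theta$. In case (ii), choose it so that no $d+1$ of the hyperplanes have a common point; this excludes only a null set. Fix $j\in B$ and take $t_0>0$ small enough that $\theta_t=(\nu_t,V_t)\in\Theta$ for $0\le t\le t_0$. The hyperplanes do not change along this curve.

Write $P=P_V$, and let $E_j$ be the projection onto the $j$th coordinate. The derivative of $P_{V_t}$ at zero satisfies
$$\dot P=-\tfrac12\{(I-P)E_jP+PE_j(I-P)\},\qquad\|\dot P\|_F^2=\tfrac12P_{jj}(1-P_{jj}). \tag{8}$$
This is positive, because $v_j\ne0$ and the other rows of $V$ have rank $d$. After decreasing $t_0$, we have both $\|P_{V_t}-P\|_F\gtrsim t$ and $\|V_tV_t^\top-VV^\top\|_F\gtrsim t$.

Let $f_t$ be the density of $(W_A,X_B)$ under $\theta_t$, relative to the law of $W_A$ times counting measure. It is positive and smooth in $t$. The Fisher information at $t=u$ is $(1+u)^{-2}I(\theta_u)$. By Theorem 2,
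$$\|\sqrt{f_t}-\sqrt{f_0}\|_2\le\tfrac12\int_0^t\sqrt{I(\theta_u)}\,du\lesssim t/\sqrt\rho .$$

The data $X$ are generated from $(W_A,X_B)$ by a kernel that does not depend on $t$. Hence the samples under $\theta_0$ and $\theta_t$ satisfy $\mathrm{TV}\lesssim t\sqrt{n/\rho}$. Take $t=\min\{t_0,c\sqrt{\rho/n}\}$ with $c$ small enough that $\mathrm{TV}\le1/2$, and apply the two-point inequality. $\square$

*Proof of Theorem 4.* We return to the original parametrization. For almost every $\theta$, the matrix $V$ is in general position, and any two hyperplanes $H_i=\{z:\nu_i+v_i^\top z=0\}$, $i\in B$, meet at a point that lies on no third one. Fix such a $\theta$, an index $j\in B$, and the curve $\theta_t$.

By the delta method, the limiting distribution is normal. Its component along $\dot P/\|\dot P\|_F$ has variance $\mathrm{Var}\,u(X)$ for a quadratic polynomial $u$. Differentiating $F(M(\theta_t))=P_{V_t}$ gives
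$$\frac d{dt}\mathrm E_{\theta_t}u(X)\Big|_{t=0}=\|\dot P\|_F ,$$
which by (8) is positive and does not depend on $s$.

Conditioning $u(X)$ on $(G,X_B)$ preserves its mean for all $t$ and does not increase its variance. The result has the form
$$\tilde u=Q(G)+\sum_{i\in B}X_i(c_i+\gamma_i^\top G)+\sum_{i,k\in B,\ i<k}c_{ik}X_iX_k ,$$
where $Q$ is quadratic and no coefficient depends on $t$. Let $\mathbf c$ be the vector of coefficients of the non-constant monomials.

The means of these monomials depend on $t$ only through the noise variance $(1+t)/s^2$ in
$$X_j=1\{\nu_j+v_j^\top G+\sqrt{1+t}\,e_j/s>0\}.$$
They are given by univariate and bivariate normal formulas that are smooth in the noise variances near zero, because no two rows of $V$ are parallel. Thus $\|\dot P\|_F\lesssim s^{-2}\|\mathbf c\|$.

As $s\to\infty$, the covariance matrix of the monomials converges to the one obtained with $X_i=1\{\nu_i+v_i^\top G>0\}$. This limit is non-singular. To see this, suppose that $\tilde u$ is almost surely constant in the limit. On each open cell of the hyperplane arrangement, $\tilde u$ is then identically that constant as a polynomial in $G$. The alternating sum over the four cells around a point of $H_i\cap H_k$ on no third hyperplane gives $c_{ik}=0$. The difference across a facet in $H_i$ gives $c_i=0$ and $\gamma_i=0$. Finally, $Q$ is constant.

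For large $s$ we conclude that $\mathrm{Var}\,u(X)\ge\mathrm{Var}\,\tilde u\gtrsim\|\mathbf c\|^2\gtrsim s^4$. $\square$

*Proof of Theorem 5.* The sign change leaves $\mu$ and the diagonal of $\Sigma$ unchanged, so it preserves (1). It also leaves the joint law of the variables other than $X_j$ unchanged.

Under either parameter, $X_j$ differs from the same constant with probability
$$\Phi\Bigl(-|\mu_j|\big/\sqrt{1+\sigma_j^2}\Bigr)=\Phi(-\sigma_j)\le\tfrac12e^{-\sigma_j^2/2}.$$
Both sample laws are therefore within total variation distance $\frac n2e^{-\sigma_j^2/2}$ of the law in which $X_j$ is replaced by this constant. Hence $\mathrm{TV}\le ne^{-\sigma_j^2/2}$.

The two projections differ by the signs of the off-diagonal entries in row and column $j$. Their squared distance is $8\sum_{i\ne j}P_{ij}^2=8P_{jj}(1-P_{jj})$. The two-point inequality gives the claim. $\square$
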